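\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\def\S{\mathbb{S}}
\def\R{\mathbb{R}}
\def\tr{\mathrm{tr}\,}
\numberwithin{equation}{section}

\title{\bf Optimal designs for pole figure measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffraction experiments observe a crystallographic texture through pole figures. We study which pole figures should be measured, and how many, when the order $L$ of the harmonic expansion tends to infinity. The pole figures are assumed to be complete, and the errors uncorrelated and homoscedastic.

For every crystal symmetry and every $\Phi_p$-criterion with $-\infty<p<1$ we identify the limit of the optimal information with the value of a variational problem for the Funk transform. The uniform design is asymptotically optimal if and only if the rotation group of the crystal has odd order. Otherwise its limiting $D$-efficiency lies between $1/2$ and $\pi/(2e)$.

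We then show that the classical counting bound for the number of pole figures is also the threshold for stable estimation. For every $\rho>1$, a design with $\rho$ times this number of poles has limiting $E$-efficiency at least $(1-\rho^{-1/2})^2$. Up to an arbitrarily small loss, Miller indices of order $L^{2/3}$ suffice, whereas the same number of reflections with the lowest indices has efficiency at most $\exp(-cL^{1/3})$. The main tool is a Bai--Yin bound for bounded isotropic random vectors whose kurtosis may grow like any power less than one of the squared norm bound.
\end{abstract}

\section{Introduction}

The orientations of the grains in a polycrystal are described by a function on the rotation group. This function is usually expanded in Wigner functions or, equivalently, in hyperspherical harmonics [see Bunge (1993) and Mason and Schuh (2008)]. Dette et al.\ (2019) showed that the uniform distribution is an optimal design for such expansions and constructed equivalent discrete designs. They also found an example in which crystal symmetry destroys this optimality. Chakraborty et al.\ (2024) extended the optimality result to compact Lie groups.

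In both papers the function can be observed at any chosen orientation. A diffraction experiment is different. The experimenter selects a few normals of lattice planes, the {\it poles}, and records for each of them a {\it pole figure}, which is a Radon transform of the unknown function [see Bernstein and Schaeben (2005)]. The design problem is the choice of the poles. An expansion of order $L$ requires at least $N_L$ poles, where $N_L$ is the largest number of independent symmetrized harmonics at any level up to $L$ [see Bunge (1993)]. This counting bound is of order $L$, but it says nothing about variances. Exact sampling formulas are available [see Bernstein and Pesenson (2012)], but without symmetry a design with the information matrix of the uniform design needs order $L^2$ poles.

In the present paper we answer three questions for large $L$ and all crystal symmetries.
\begin{itemize}
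\item {\it Where should the poles lie?} Theorem \ref{opt} characterizes the limits of the $\Phi_p$-optimal designs. In nine of the eleven Laue classes the uniform design wastes between $42\%$ and $50\%$ of the observations in terms of the $D$-criterion, and the limiting $D$-optimal designs put most of their mass on the mirror planes. For five Laue classes we give asymptotically $D$- and $A$-optimal designs explicitly.
\item {\it How many are needed?} Any $\Phi_p$-efficiency below one is attained with $O(L)$ poles (Theorem \ref{few}). For every $\rho>1$, already $\rho N_L$ poles keep all variances within a bounded factor of those of the uniform design (Theorem \ref{lattice}).
\item {\it Can they be taken from the crystal lattice?} Miller indices of order $L^{2/3}$ are sufficient for the last statement, and indices of order $(L/\log L)^{1/2}$ are necessary (Theorem \ref{lattice}).
\end{itemize}

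The difficulty in the second question is that one set of poles has to serve all levels. For a single level the method of Batson et al.\ (2012) gives a small design, but its points and weights depend on the level. Random poles serve all levels, but the inequality of Rudelson (1999) requires order $L\log L$ of them. The limit $(1-\rho^{-1/2})^2$ of Bai and Yin (1993) for the smallest eigenvalue has been extended to vectors with dependent coordinates [see Chafa\"{\i} and Tikhomirov (2018)]. That result, like the logarithm-free bounds of Srivastava and Vershynin (2013), needs uniformly integrable squared marginals. This condition fails here, because a spherical harmonic can concentrate near a great circle. Theorem \ref{sampling} replaces it by a weak bound on the kurtosis and may be of independent interest.

In Section \ref{sec2} we introduce the model and collect some facts about spherical harmonics. The asymptotic design problem is treated in Section \ref{sec31}, and designs with few poles are obtained in Section \ref{sec32}. Section \ref{sec4} deals with the counting bound and the crystal lattice. Two technical proofs are given in Appendix \ref{app}.

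\section{Optimal designs and pole figures}\label{sec2}

\subsection{The design problem}

Let $\S_3$ be the unit sphere in $\R^3$ and $\sigma$ the uniform distribution on it. Let $\mathcal H_l\subset L^2(\sigma)$ be the space of spherical harmonics of degree $l$. The crystal and sample symmetries are fixed finite groups $G,H\subset SO(3)$. Let $k_l(h)\in\R^{n_l}$ and $\tilde k_l(y)\in\R^{r_l}$ be vectors of orthonormal bases of the $G$-invariant and the $H$-invariant elements of $\mathcal H_l$. By the character formula, $n_l=2l/|G|+O(1)$ and $r_l=2l/|H|+O(1)$.

The pole figure of $h\in\S_3$, evaluated at the specimen direction $y\in\S_3$, is the mean of the orientation function over the rotations that take $\pm h$ to $y$. This transform annihilates the odd levels and is injective on the even ones. For an even order $L$ it leads to the regression model [see Bunge (1993)]
\begin{equation}\label{model}
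E[Y\,|\,h,y]=\sum_{l=0,2,\ldots,L}k_l(h)^T\,C_l\,\tilde k_l(y),
\end{equation}
with unknown matrices $C_l$ and uncorrelated errors of equal variance. From now on $l$ and $L$ are even, and levels with $n_lr_l=0$ are omitted.

A design is a probability measure $\xi$ for the pole $h$. Each pole figure is measured completely, that is, $y$ has the distribution $\sigma$ or one of the equivalent discrete distributions of Dette et al.\ (2019). The information matrix is then the direct sum of the matrices $M_l(\xi)\otimes I_{r_l}$, where
$$
M_l(\xi)=\int k_l(h)k_l(h)^T\,d\xi(h).
$$
With $D=\sum_l r_ln_l$, the criteria of Kiefer (1974) are
\begin{equation}\label{crit}
\Phi_p(\xi)=\Big(\frac1D\sum_l r_l\,\tr M_l(\xi)^p\Big)^{1/p},\qquad
\Phi_{-\infty}(\xi)=\min_l\lambda_{\min}(M_l(\xi)),
\end{equation}
with the usual interpretation for $p=0$ and for singular matrices. The cases $p=0,-1,-\infty$ give $D$-, $A$- and $E$-optimality. The efficiency of $\xi$ is $\Phi_p(\xi)/\max_{\xi'}\Phi_p(\xi')$.

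Since $M_l(\sigma)=I$ and $M_0(\xi)=1$, the number $\Phi_{-\infty}(\xi)$ is itself the $E$-efficiency. Its inverse is the largest factor by which the variance of a linear combination of the estimates can exceed its variance under $\sigma$. Every design with a nonsingular information matrix has at least
\begin{equation}\label{count}
N_L=\max_{l\le L}n_l=2L/|G|+O(1)
\end{equation}
support points.

We call a design or a function {\it invariant} if it is invariant under $G$ and under $h\mapsto-h$. Averaging a design over these maps does not change $M_l(\xi)$. An {\it axis} is a point of $\S_3$ fixed by a nontrivial element of $G$. A {\it mirror} is the great circle perpendicular to the axis of a half-turn in $G$. The union $\mathcal M$ of the mirrors is nonempty exactly when $|G|$ is even. Apart from the finitely many axes, the function
$$
s(h)=\#\{g\in G: gh=\pm h\}
$$
equals $2$ on $\mathcal M$ and $1$ elsewhere.

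\subsection{Spherical harmonics}

The following facts are classical. Here and below $c$ and $C$ are positive constants which do not depend on $l$ or $L$. The addition theorem and Bernstein's bound for the Legendre polynomials [see Szeg\H{o} (1975), Theorem 7.3.3] give
\begin{equation}\label{add}
|k_l(h)|^2=\frac{2l+1}{|G|}\sum_{g\in G}P_l(h\cdot gh),\qquad |P_l(\cos\theta)|\le\min\{1,(l\sin\theta)^{-1/2}\}.
\end{equation}
Sogge (1986) proved that
\begin{equation}\label{sogge}
\|Y\|_4^4\le C(l+1)^{1/2}\,\|Y\|_2^4,\qquad Y\in\mathcal H_l.
\end{equation}

Let $Y_l^j$, $|j|\le l$, be the usual complex harmonics, normalized in $L^2(\sigma)$. On the equator, $Y_l^j$ vanishes for odd $j$. For even $j$ it equals $(-1)^{(l+j)/2}c_je^{ij\varphi}$, where
\begin{equation}\label{cj}
c_j^2=\frac{2l+1}{4^l}\binom{l+j}{(l+j)/2}\binom{l-j}{(l-j)/2}\le\frac{C(l+1)}{\sqrt{(l+1)^2-j^2}}.
\end{equation}
By Stirling's formula, $c_j^2\to4/(\pi\sin\theta)$ if $l\to\infty$ and $j/l\to\cos\theta\in(-1,1)$.

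For a positively oriented orthonormal frame $(u,v,\gamma)$, the {\it beam} $e_\gamma$ is the function $(h\cdot(u+iv))^l$, normalized in $L^2(\sigma)$. These are the spin coherent states [see Lieb (1973)]. If $\gamma$ has polar coordinates $(\theta,\phi)$, then up to a phase
\begin{equation}\label{beam}
e_\gamma=\sum_j\binom{2l}{l+j}^{1/2}\cos^{l+j}\frac\theta2\,\sin^{l-j}\frac\theta2\;e^{-ij\phi}\,Y_l^j .
\end{equation}
Moreover,
\begin{equation}\label{res}
(2l+1)\int|\langle Y,e_\gamma\rangle|^2\,d\sigma(\gamma)=\|Y\|_2^2,\qquad Y\in\mathcal H_l.
\end{equation}

The function $|e_\gamma(h)|^2$ is proportional to $(1-(\gamma\cdot h)^2)^l$. It is a probability density in either variable, and as $l\to\infty$ it concentrates uniformly on the great circle perpendicular to the other variable. Different great circles carry mutually singular limits. Hence
\begin{equation}\label{sing}
\int|e_\gamma(h_l)|\,|e_\gamma(h_l')|\,d\sigma(\gamma)\to0\qquad\text{if } h_l\to h,\ h_l'\to h'\ne\pm h.
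\end{equation}
For the same reason, if $\Pi$ denotes averaging over $G$,
\begin{equation}\label{proj}
\|\Pi e_\gamma\|_2^2\to1/|G|\qquad\text{whenever } s(\gamma)=1 .
\end{equation}

Finally, the Funk transform $Fa(h)$ is the mean of the function $a$ over the great circle perpendicular to $h$. It acts on measures by $\int a\,dF\xi=\int Fa\,d\xi$. If $\mu$ is a measure on the equator with a $\pi$-periodic density $\psi$ with respect to $d\varphi/2\pi$, then $F\mu$ has the density
\begin{equation}\label{funk}
\frac{2\,\psi(\phi+\pi/2)}{\pi\sin\theta}
\end{equation}
with respect to $\sigma$. A singular measure on the equator, in particular an atom, has a singular Funk transform.

\section{$\Phi_p$-optimal designs for pole figures}

\subsection{Asymptotically optimal designs}\label{sec31}

For an invariant design $\xi$, let $m_\xi$ be the density of the absolutely continuous part of $F(s\xi)$. Write $\|m\|_p=(\int m^p\,d\sigma)^{1/p}$, which is the geometric mean for $p=0$, and define
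\begin{equation}\label{limit}
\phi_p(G)=\sup\{\|m_\xi\|_p:\ \xi\text{ is an invariant design}\}.
\end{equation}
The Funk transform is known to govern the spectra of smooth multiplication operators compressed to $\mathcal H_l$ [see Widom (1979)]. The factor $s$ expresses that a pole on a mirror counts twice.

\begin{theorem}\label{opt}
Let $-\infty<p<1$.
\begin{itemize}
\item[(i)] As $L\to\infty$, $\max_\xi\Phi_p(\xi)\to\phi_p(G)$. Every weak limit of invariant $\Phi_p$-optimal designs attains the supremum in \eqref{limit}.
\item[(ii)] If $|G|$ is odd, then $\phi_p(G)=1$. If $|G|$ is even, then
\begin{equation}\label{bounds}
\frac4\pi<\Big\|\frac4{\pi\sin\theta}\Big\|_p\le\phi_p(G)\le2 .
\end{equation}
Every maximizer in \eqref{limit} satisfies $\xi(\mathcal M)\ge\phi_p(G)-1$.
\item[(iii)] If $G$ is cyclic of even order and $p\ge-1$, then the uniform distribution on the mirror is a maximizer, and the second inequality in \eqref{bounds} is an equality.
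\end{itemize}
\end{theorem}

The limiting efficiency of the uniform design is $1/\phi_p(G)$. Since $\int\log\sin\theta\,d\sigma=\log2-1$, we have $2e/\pi\le\phi_0(G)\le2$ for all groups of even order. Thus the limiting $D$-optimal designs put at least $73\%$ of their mass on the mirrors.

\begin{proof}
Put $f(t)=t^p/p$ for $p\neq0$ and $f(t)=\log t$ for $p=0$. This function is increasing and concave, and $f'(t)\to0$ as $t\to\infty$. We regard $M_l(\xi)$ as an operator on $\Pi\mathcal H_l$. By \eqref{res},
\begin{equation}\label{trace}
\Psi_l(\xi):=\frac1{n_l}\tr f(M_l(\xi))=\frac{2l+1}{n_l}\int\langle f(M_l(\xi))\Pi e_\gamma,\Pi e_\gamma\rangle\,d\sigma(\gamma).
\end{equation}
Note that $f(\Phi_p(\xi))$ is the average of the numbers $\Psi_l(\xi)$ with weights $r_ln_l/D$.

For a proof of (i) we first show that
\begin{equation}\label{upper}
\limsup\Psi_l(\xi_l)\le\int f(m_\xi)\,d\sigma
\end{equation}
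whenever invariant designs $\xi_l$ converge weakly to $\xi$ along a sequence $l\to\infty$. Let $b>0$ be continuous and invariant, and put $a=f'(b)$. We insert the tangent inequality $f(t)\le f(b(\gamma))+a(\gamma)(t-b(\gamma))$ in \eqref{trace}. With \eqref{proj} this gives
$$
\Psi_l(\xi_l)\le\int(f(b)-ab)\,d\sigma+\int u_l\,d\xi_l+o(1),
$$
where
$$
u_l(h)=|G|\int a(\gamma)|\Pi e_\gamma(h)|^2d\sigma(\gamma)\le\frac1{|G|}\sum_{g,g'\in G}\int a(\gamma)|e_\gamma(gh)|\,|e_\gamma(g'h)|\,d\sigma(\gamma).
$$
The functions $u_l$ are uniformly bounded. Let $h_l\to h$. By \eqref{sing}, the terms with $gh\ne\pm g'h$ tend to zero. There are $|G|s(h)$ other terms, and by the Cauchy--Schwarz inequality each is at most $Fa(h)+o(1)$. Hence $\limsup u_l(h_l)\le s(h)Fa(h)$. Skorokhod's representation and Fatou's lemma now give
\begin{equation}\label{dual}
\limsup\Psi_l(\xi_l)\le\int\big(f(b)-bf'(b)\big)\,d\sigma+\int f'(b)\,dF(s\xi).
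\end{equation}

By bounded approximation, \eqref{dual} holds for all invariant Borel functions $b$ with values in a compact subset of $(0,\infty)$. Choose $b=T$ on an invariant null set carrying the singular part of $F(s\xi)$, and $b=\min\{T,m_\xi+\eta\}$ elsewhere. The right-hand side of \eqref{dual} is then at most $\int f(m_\xi+\eta)\,d\sigma+|G|f'(T)$. Letting $T\to\infty$ and then $\eta\to0$ proves \eqref{upper}.

Next, call an invariant design $\xi=\nu+\mu$ {\it regular} if $\nu$ has a continuous positive density on $\S_3$ and $\mu$ is a sum of measures on the mirrors whose densities are trigonometric polynomials. We claim that for a regular design and almost every $\gamma$,
\begin{equation}\label{quasi}
\|M_l(\xi)\Pi e_\gamma-m_\xi(\gamma)\Pi e_\gamma\|_2\to0 .
\end{equation}
For a measure $\zeta$, let $T_\zeta$ be the operator on $\mathcal H_l$ with quadratic form $\int|Y|^2d\zeta$. Invariance gives $M_l(\xi)\Pi=\Pi T_\xi$, so the parts of $\xi$ can be treated separately.

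For $\nu$ we may assume, by uniform approximation, that the density is a polynomial. In coordinates with pole $\gamma$, its product with $e_\gamma$ equals $\sum_d\alpha_de^{id\varphi}e_\gamma+o(1)$ in $L^2(\sigma)$. Here the finite sum $\sum_d\alpha_de^{id\varphi}$ is the restriction of the density to the equator. The function $e^{id\varphi}e_\gamma$ is within $o(1)$ of a beam of degree $l+d$, which is orthogonal to $\mathcal H_l$ for $d\ne0$. Thus $T_\nu e_\gamma=\alpha_0e_\gamma+o(1)$, and $\alpha_0$ is the density of $F\nu$ at $\gamma$.

Now let $\mu'$ be the part of $\mu$ on one mirror. We take this mirror as the equator and write the density as $\psi=\sum_d\psi_de^{id\varphi}$, where $d$ is even. In the basis $Y_l^j$, the nonzero entries of $T_{\mu'}$ are $i^d\psi_dc_jc_{j-d}$ at the positions $(j,j-d)$ with even $j$. For $0<\theta<\pi$ the squared moduli of the coefficients in \eqref{beam} are binomial probabilities. They are exponentially small outside every neighbourhood of $j/l=\cos\theta$, and the ratios of consecutive ones tend to $1$ as $j/l\to\cos\theta$. Therefore \eqref{cj} yields
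$$
T_{\mu'}e_\gamma=\frac{4\,\psi(\phi+\pi/2)}{\pi\sin\theta}\,\Pi'e_\gamma+o(1),
$$
where $\Pi'$ deletes the coefficients with odd $j$. Since $G$ contains the half-turn about the pole, $\Pi\Pi'=\Pi$. A comparison with \eqref{funk} proves \eqref{quasi}.

By \eqref{proj} and \eqref{quasi}, the spectral measure of $M_l(\xi)$ at $\Pi e_\gamma$ converges to the mass $1/|G|$ at $m_\xi(\gamma)$. Since $M_l(\xi)\ge cI$, Fatou's lemma applies in \eqref{trace}. It shows that
\begin{equation}\label{lower}
\liminf\Psi_l(\xi)\ge\int f(m_\xi)\,d\sigma\qquad\text{for every regular }\xi.
\end{equation}

Regular designs suffice in \eqref{limit}. Indeed, given an invariant $\xi$, remove its atoms on the axes, which does not change $m_\xi$. Convolve the part off the mirrors with the Poisson kernel of the sphere, and the part on each mirror with the Fej\'er kernel of that circle. The first convolution commutes with $F$. By \eqref{funk} and the classical theorems on Poisson and Fej\'er means of measures, the resulting densities $m$ converge to $m_\xi$ almost everywhere. Multiply these measures by $1-\eta$ and fill up the missing mass with a multiple of $\sigma$. We obtain regular designs with $m\ge\eta$, and Fatou's lemma gives $\liminf\|m\|_p\ge(1-\eta)\|m_\xi\|_p$.

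By weak compactness, \eqref{upper} implies $\limsup_l\max_\xi\Psi_l(\xi)\le f(\phi_p(G))$. Averaging this inequality and \eqref{lower} over the levels proves the first assertion of (i). If optimal designs converge to $\xi$, then averaging \eqref{upper} gives $f(\phi_p(G))\le\int f(m_\xi)\,d\sigma$, which is the second assertion.

For a proof of (ii), note that atoms on the axes do not contribute to $m_\xi$. Hence
$$
\|m_\xi\|_p\le\int m_\xi\,d\sigma\le1+\xi(\mathcal M).
$$
Together with $m_\sigma=1$, this leaves only the lower bounds in \eqref{bounds}, the first of which is obvious. Let $\xi$ be the $G$-average of the uniform distribution on a mirror. Then $m_\xi$ is an average of rotated copies of $4/(\pi\sin\theta)$, and the second bound follows from the concavity of $f$.

For a proof of (iii), let $m=4/(\pi\sin\theta)$. Then $f'(m)$ is a positive multiple of $a=\sin^{1-p}\theta$. We have $Fa\le1$ everywhere. On the equator $Fa$ equals
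$$
a_p=\frac1\pi\int_0^\pi\sin^{1-p}\theta\,d\theta,
$$
which is at least $1/2$ because $1-p\le2$. Thus $sFa\le2a_p$ away from the two axes. It follows that $\int a\,m_\xi\,d\sigma\le2a_p=\int a\,m\,d\sigma$ for every invariant $\xi$. The tangent inequality now gives $\int f(m_\xi)\,d\sigma\le\int f(m)\,d\sigma$.
\end{proof}

\subsection{Discrete designs with few poles}\label{sec32}

Exact optimality can be expensive. If $G$ is trivial, then \eqref{add} and strict concavity show that a design is $\Phi_p$-optimal only if $M_L(\xi)=I$. Products of two elements of $\mathcal H_L$ span the even polynomials of degree at most $2L$, so such a design integrates all of these exactly. No nonzero even polynomial of degree at most $L$ on $\S_3$ can then vanish on its support, which therefore has at least $(L+1)(L+2)/2$ points.

To obtain efficient designs with $O(L)$ poles we use the following result, which is proved in the appendix.

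\begin{theorem}\label{sampling}
Let $0<\delta<1$, $\rho>1$ and $\varepsilon>0$, and let $N\ge N_0(\delta,\rho,\varepsilon)$. Let $k$ be a random vector in $\R^n$ such that
\begin{equation}\label{ass}
E\,kk^T=I,\qquad|k|^2\le N,\qquad E(k^Tv)^4\le N^{1-\delta}|v|^4\quad(v\in\R^n).
\end{equation}
Let $S$ be the average of $J=\lfloor\rho N\rfloor$ independent copies of $kk^T$. Then, with probability at least $1-N^{-2}$,
\begin{itemize}
\item[(i)] $\lambda_{\min}(S)\ge(1-\rho^{-1/2})^2-\varepsilon$;
\item[(ii)] $\lambda_{\max}(S)\le1+3\rho^{-1/2}$, provided that $\rho\ge\rho_0(\delta)$.
\end{itemize}
\end{theorem}

The constant in (i) is sharp, as vectors of independent signs show [see Bai and Yin (1993)]. For $\delta=0$ the statement is false: if $k$ is $\sqrt N$ times a random coordinate vector of $\R^N$, then $S$ is singular with probability tending to one.

\begin{theorem}\label{few}
Let $-\infty\le p<1$ and $\varepsilon>0$. There is a constant $C$ such that, for all sufficiently large $L$, some design with at most $CL$ poles has $\Phi_p$-efficiency at least $1-\varepsilon$.
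\end{theorem}

\begin{proof}
By the proof of Theorem \ref{opt}, there is a fixed regular design $\xi=\nu+\mu$ with efficiency at least $1-\varepsilon/2$ for all large $L$. For $p=-\infty$ we take $\xi=\sigma$.

On each mirror, the integrands defining $M_l(\mu)$ are trigonometric polynomials of degree $2L+O(1)$. An equidistant quadrature formula with $2L+O(1)$ points therefore reproduces all these matrices.

Let $\nu'$ be the normalization of $\nu$, let $h$ have the distribution $\nu'$, and put $k=M_l(\nu')^{-1/2}k_l(h)$. The density of $\nu'$ lies between two positive constants. By \eqref{add} and \eqref{sogge}, the assumptions \eqref{ass} hold for all $l\le L$ with $N=C'L$ and $\delta=1/3$. Choose $\rho$ with $(1-\rho^{-1/2})^2>1-\varepsilon/2$. By Theorem \ref{sampling} and a union bound over the levels, there are $\lfloor\rho N\rfloor$ points whose empirical distribution $\hat\nu$ satisfies $M_l(\hat\nu)\ge(1-\varepsilon/2)M_l(\nu')$ for all $l\le L$. The assertion follows because $\Phi_p$ is monotone and homogeneous.
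\end{proof}

\begin{example}\rm
Let $G$ be cyclic of even order $q$. The values $q=2,4,6$ correspond to the Laue classes $2/m$, $4/m$ and $6/m$. The invariant harmonics are the $Y_l^j$ with $q\,|\,j$, so that $N_L=2\lfloor L/q\rfloor+1$ for large $L$. Consider the design with equal weights at the equatorial points with longitudes
$$
\varphi_i=\frac{2\pi i}{qN_L},\qquad i=1,\ldots,N_L .
$$
It integrates $e^{iqd\varphi}$ exactly for $|d|<N_L$. It therefore has the same information matrix as the uniform distribution on the equator. The proof of \eqref{lower} applies to that distribution, because its matrices $M_l$ are diagonal with entries $c_j^2\ge c$.

By Theorem \ref{opt}(iii), this design is asymptotically $\Phi_p$-optimal for all $-1\le p<1$ simultaneously, and it has the smallest possible number of poles. In comparison, the uniform design on the sphere has limiting $D$-efficiency $\pi/(2e)\approx57.8\%$ and limiting $A$-efficiency $\pi^2/16\approx61.7\%$.
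\end{example}

\section{Poles from the crystal lattice}\label{sec4}

We now show that the counting bound \eqref{count} can be approached for every symmetry, including the cubic ones. At the same time we take a physical restriction into account. A pole is the direction of a vector in the reciprocal lattice $\Lambda$ of the crystal, and Bragg's law limits the length of this vector. The coordinates of the vector are its Miller indices. Let
$$
\Lambda_R=\{v/|v|:\ v\in\Lambda,\ 0<|v|\le R\}.
$$

\begin{theorem}\label{lattice}
Let $\Lambda\subset\R^3$ be a lattice.
\begin{itemize}
\item[(i)] Let $\rho>1$ and $\varepsilon>0$. There is a constant $C_1$ such that, for all sufficiently large $L$ and $R=C_1L^{2/3}$, the empirical distribution $\xi$ of some $\lfloor\rho N_L\rfloor$ poles from $\Lambda_R$ satisfies
$$
\Phi_{-\infty}(\xi)\ge(1-\rho^{-1/2})^2-\varepsilon .
$$
\item[(ii)] Let $\Lambda$ be invariant under $G$. There are $c,C>0$ such that, for all sufficiently large $L$ and all $R$, every design $\xi$ on $\Lambda_R$ satisfies
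$$
\Phi_{-\infty}(\xi)\le CL^{3/2}\exp(-cL/R^2).
$$
\end{itemize}
\end{theorem}

The first $\rho N_L$ directions, ordered by the length of their lattice vectors, have $R=O(L^{1/3})$. By (ii), their efficiency is at most $\exp(-c'L^{1/3})$ for large $L$, whatever the weights. Thus the counting bound gives the right number of poles, but the reflections with the lowest indices are the wrong ones.

The proof uses a bound for the mass of a harmonic in a thin strip, which is established in the appendix.

\begin{lemma}\label{strip}
If $w\in\S_3$, $Y\in\mathcal H_l$ and $0<t\le(2l+2)^{-1/2}$, then
$$
\int_{|h\cdot w|\le t}|Y|^2d\sigma\le Ct\,(2l+1)\int\frac{|\langle Y,e_\gamma\rangle|^2}{\sqrt{|\gamma\times w|^2+(l+1)^{-1}}}\,d\sigma(\gamma).
$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lattice}]
For a proof of (i), fix a small $\eta>0$ and put $\tau=\eta/L$. We construct a distribution on $\Lambda_R$ to which Theorem \ref{sampling} applies.

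Let $B_1$ be the set of points $h\in\S_3$ whose angular distance from $\Lambda_R$ exceeds $\tau$. For $h\in B_1$ the cylinder
$$
\{v:\ R/4\le v\cdot h\le3R/4,\ |v\times h|\le\tau R/8\}
$$
contains no lattice point. Khinchine's flatness theorem states that a convex body without lattice points admits a nonzero vector $w$ of the dual lattice such that $w\cdot v$ varies by at most an absolute constant on the body [see Kannan and Lov\'asz (1988)]. Hence $B_1$ is covered by the strips
$$
\{h:\ |h\cdot w|\le C/R\},\qquad w\in\Lambda^*,\quad0<|w|\le K:=C/(\tau R).
$$
Let $l\le L$ and let $Y\in\mathcal H_l$ satisfy $\|Y\|_2=1$. Lemma \ref{strip} and \eqref{res} give
$$
\int_{B_1}Y^2d\sigma\le\frac CR\,\sup_\gamma\sum_{0<|w|\le K}\min\Big\{\frac1{|\gamma\times w|},\frac{\sqrt{L+1}}{|w|}\Big\}.
$$
For $r\ge1$, only $O(Kr^2)$ of these vectors satisfy $|\gamma\times w|\le r$. The terms with $|\gamma\times w|\ge1$ therefore sum to $O(K^2)$. Of the remaining vectors, $O(1)$ have their length in any given unit interval, so they contribute $O(\sqrt L\log L)$. Consequently,
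$$
\int_{B_1}Y^2d\sigma\le\frac{C}{\eta^2C_1^3}+o(1),
$$
which is less than $\eta$ if $C_1$ and then $L$ are large.

Let $B_2$ be the set of points within distance $2L^{-3/4}$ of an axis or a mirror. It is covered by a fixed number of strips with $t=2L^{-3/4}$. Lemma \ref{strip} gives $\int_{B_2}Y^2d\sigma\le CL^{-1/4}\le\eta$.

Draw $h$ uniformly from $\Omega=\S_3\setminus(B_1\cup B_2)$, let $h'$ be a nearest point of $\Lambda_R$, and let $\zeta$ be the distribution of $h'$. The case $l=0$ shows that $\sigma(\Omega)\ge1-2\eta$. Let $X_1,X_2,X_3$ be the generators of the rotations about the coordinate axes. They preserve $\mathcal H_l$, and Bernstein's inequality for trigonometric polynomials gives $\|X_iY\|_r\le L\|Y\|_r$. Taylor expansion along a rotation from $h$ to $h'$ yields
$$
|Y(h')-Y(h)|\le\sum_{j\ge1}\frac{\tau^j}{j!}\sum_{i_1,\ldots,i_j}|X_{i_1}\cdots X_{i_j}Y(h)| .
$$
The right-hand side has $L^r(\sigma)$-norm at most $(e^{3\eta}-1)\|Y\|_r$. Taking $r=2$ and $r=4$ and using \eqref{sogge}, we obtain
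$$
M_l(\zeta)\ge(1-C\eta)I,\qquad\int Y^4d\zeta\le CL^{1/2}.
$$

The point $h'$ has distance at least $L^{-3/4}$ from the axes and mirrors. Thus $|h'\times gh'|\ge cL^{-3/4}$ for every nontrivial $g\in G$, and \eqref{add} gives
$$
|k_l(h')|^2\le(2L+1)/|G|+CL^{7/8}=(1+o(1))N_L .
$$
Hence the vectors $M_l(\zeta)^{-1/2}k_l(h')$ satisfy \eqref{ass} for all $l\le L$, with $\delta=1/3$ and $N=(1+C'\eta)N_L$. We apply Theorem \ref{sampling} with $\rho/(1+C'\eta)$ in place of $\rho$, using the same sample from $\zeta$ for all levels. The probability of failure at some level is $O(1/L)$. Choosing $\eta$ small proves (i).

For a proof of (ii), fix $w\in\Lambda^*$ with $s(w/|w|)=1$. This is possible because the directions of $\Lambda^*$ are dense. Complete $w/|w|$ by $u,v$ to an orthonormal frame, and consider the harmonic
$$
Y(h)=\alpha_L\,(h\cdot w)\,(h\cdot(u+iv))^{L-1},\qquad\|Y\|_2=1 .
$$
Its normalizing constant satisfies $\alpha_L^2=O(L^{3/2})$. The images of $Y$ under $G$ concentrate on different great circles, so $\|\Pi Y\|_2^2\to1/|G|$ as in \eqref{proj}.

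The product of $w$ with a vector of $\Lambda$ is an integer. For $h\in\Lambda_R$ we therefore have either $h\cdot w=0$ or $|h\cdot w|\ge1/R$. In both cases $|Y(h)|^2\le CL^{3/2}\exp(-cL/R^2)$. Since $\Lambda_R$ is $G$-invariant, the same bound holds for $\Pi Y$. Using $\Pi Y$ as a test vector for $M_L(\xi)$ completes the proof.
\end{proof}

Two questions remain open. We have not determined the best exponent of $R$ in Theorem \ref{lattice}(i), which lies between $1/2$ and $2/3$. We have also not found the maximizers in \eqref{limit} in closed form for the noncyclic groups.

\appendix
\section{Technical results}\label{app}

\subsection{Proof of Theorem \ref{sampling}}

The proof is inspired by the barrier method of Batson et al.\ (2012) and its random version in Srivastava and Vershynin (2013). Instead of following the trace of a resolvent, we replace the whole resolvent by a matrix martingale and control it in each direction.

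Fix a sign $\iota\in\{-1,1\}$, numbers $a,\vartheta>0$ and an integer $m\ge0$. Put $\bar a=(1+\vartheta)a$, $\alpha=(1+\vartheta)a^2$ and $B=\alpha/(1-\alpha\rho)$, and assume that
\begin{equation}\label{par}
\bar a<1,\qquad\alpha\rho<1,\qquad m\bar a^2<\vartheta a,\qquad4m\bar aB<\vartheta a^2 .
\end{equation}
Let $\beta=\delta/20$ and $b_t=\alpha/(N-\alpha t)$ for $0\le t\le J$. Then $b_t\le B/N$. Since $b_{t+1}-b_t=b_tb_{t+1}$,
\begin{equation}\label{ric}
N\sum_{i<t}b_i^2\le Nb_t-\alpha .
\end{equation}
All error terms below refer to $N\to\infty$ and are uniform over the distributions satisfying \eqref{ass}. Note that $n\le N$.

Denote the sample by $k_0,\ldots,k_{J-1}$, and let $E_t$ be the expectation given $k_0,\ldots,k_{t-1}$. We write $E'$ and $P'$ for integration over a further independent copy $k$. Starting from $A_0=(a/N)I$, we define matrices $A_t$ recursively. The process is {\it alive} at time $t$ if $\|A_t\|\le N^{\beta-1}$. Put $\chi_t(v)=1$ if it is alive and
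$$
v^TA_tv\le\bar a,\qquad|A_tv|^2\le b_t,
$$
and put $\chi_t(v)=0$ otherwise. Then let
$$
\Sigma_t=E'\chi_t(k)kk^T,\qquad Z_t=\chi_t(k_t)k_tk_t^T-\Sigma_t,\qquad A_{t+1}=A_t+\iota A_tZ_tA_t .
$$
We have $0\le\Sigma_t\le I$ and, for large $N$, $\|A_t^{1/2}Z_tA_t^{1/2}\|\le\bar a$. Hence all $A_t$ are positive definite. A process which is not alive stays constant.

\medskip\noindent{\it Step 1: the process stays alive.} Let $r\geq 2$ be an even integer and $x=\chi_t(k_t)A_tk_t$. The function $\tr A^r$ is convex on symmetric matrices. Symmetrization with an independent random sign $\epsilon$ therefore gives
$$
E_t\,\tr A_{t+1}^r\le E_t\,\tr(A_t+2\epsilon xx^T)^r .
$$
Expand the right-hand side. Terms with an odd number of factors $xx^T$ have mean zero. A product with $j\ge2$ such factors has trace $\prod_{i=1}^jx^TA_t^{d_i}x$, where $\sum_i d_i=r-j$. By H\"older's inequality this is at most $|x|^{2j-2}x^TA_t^{r-j}x$. Its expectation is thus at most
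$$
b_t^{j-1}\,\tr A_t^{r-j+2}\le b_t(\tr A_t^r+nb_t^r).
$$
Hence $E_t\,\tr A_{t+1}^r\le\tr A_t^r+3^rb_t(\tr A_t^r+nb_t^r)$, and $E\,\tr A_J^r\le C_rN^{1-r}$. For $r\ge5/\beta$, Markov's inequality shows that the process is alive at all times with probability $1-O(N^{-4})$.

\medskip\noindent{\it Step 2: control in a fixed direction.} Two vectors $u,v$ of length at most $\sqrt N$ are {\it linked} at time $t$ if the process is alive and
$$
\max\{|u^TA_tv|,\ N|u^TA_t^2v|\}>N^{-\beta}.
$$
This relation is symmetric. Fix $v$ with $|v|^2\le N$. While the process is alive, both $|A_tv|$ and $N|A_t^2v|$ are at most $N^{2\beta-1/2}$, so that by \eqref{ass}
\begin{equation}\label{four}
E'\big[(k^TA_tv)^4+(Nk^TA_t^2v)^4\big]\le2N^{-1-12\beta}.
\end{equation}
In particular,
\begin{equation}\label{link}
P'(k\text{ and }v\text{ are linked at time }t)\le\pi_N:=2N^{-1-8\beta}.
\end{equation}

Let $\ell(v)$ be the number of times $t<J$ at which $v$ is linked to $k_t$. We claim that there is an event $\mathcal G(v)$ of probability at least $1-C\exp(-cN^\beta)$ such that
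\begin{equation}\label{claim}
\text{on }\mathcal G(v)\cap\{\ell(v)\le m\},\quad\chi_t(v)=1\text{ whenever the process is alive at time }t .
\end{equation}
Put $g_t=\chi_t(k_t)k_t^TA_tv$ and $\tilde g_t=\chi_t(k_t)Nk_t^TA_t^2v$. Then
$$
A_{t+1}v-A_tv=\iota(g_tA_tk_t-A_t\Sigma_tA_tv),\qquad|A_t\Sigma_tA_tv|\le N^{2\beta-3/2}.
$$
Consequently,
\begin{align*}
v^TA_{t+1}v-v^TA_tv&=\iota(g_t^2-E_tg_t^2),\\
N|A_{t+1}v|^2-N|A_tv|^2&\le2\iota(g_t\tilde g_t-E_tg_t\tilde g_t)+(1+N^{-\beta})Nb_tg_t^2+2N^{5\beta-2}.
\end{align*}

Split each of the variables $g_t^2$, $g_t\tilde g_t$ and $Nb_tg_t^2$ according to whether $v$ is linked to $k_t$. By \eqref{four}, the linked parts have conditional expectations $O(N^{-1-10\beta})$, which sum to $o(1)$. The unlinked parts are $O(N^{-2\beta})$, and their conditional variances sum to $O(N^{-12\beta})$.

Freedman's (1975) inequality states that a martingale starting at zero, with increments bounded by $M$ and predictable variation bounded by $V$, ever exceeds $z$ in modulus with probability at most $2\exp(-z^2/(2V+2Mz))$. Let $\mathcal G(v)$ be the event that all partial sums of the three centred unlinked sequences are at most $N^{-\beta}$ in modulus. It then has the required probability.

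We prove \eqref{claim} by induction on $t$. Suppose that $\chi_i(v)=1$ for $i<t$. Then $E_ig_i^2\le b_i$, and the Cauchy--Schwarz inequality gives $|g_i|\le\bar a$ and $|\tilde g_i|\le B$. Summing the increments, of which at most $m$ are linked, we obtain
\begin{align*}
v^TA_tv&\le a+m\bar a^2+o(1),\\
N|A_tv|^2&\le a^2+N\sum_{i<t}b_i^2+4m\bar aB+o(1).
\end{align*}
By \eqref{par} and \eqref{ric}, the right-hand sides are smaller than $\bar a$ and $Nb_t$ for large $N$, uniformly in $t$ and $v$. This proves \eqref{claim}.

\medskip\noindent{\it Step 3: inversion.} The matrix $A_t^{-1}+\iota Z_t$ is at least $(1-\bar a)A_t^{-1}$, and
$$
A_{t+1}^{-1}=A_t^{-1}-\iota Z_t+Z_t(A_t^{-1}+\iota Z_t)^{-1}Z_t .
$$
Moreover,
$$
Z_tA_tZ_t\le(1+\vartheta)\bar a\,\chi_t(k_t)k_tk_t^T+(1+\vartheta^{-1})N^{\beta-1}I.
$$
Put $\omega=(1+\vartheta)\bar a/(1-\bar a)$. Summing over $t$ and using $A_J^{-1}\ge0$ gives
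\begin{equation}\label{inv}
0\le\Big(\frac Na+o(N)\Big)I+(\omega-\iota)\sum_{t<J}\chi_t(k_t)k_tk_t^T+\iota\sum_{t<J}\Sigma_t .
\end{equation}

\medskip\noindent{\it Step 4: proof of (i).} Take $\iota=-1$, $m=0$ and $a<\rho^{-1/2}$. Then \eqref{par} holds for small $\vartheta$. Define
$$
Q_t=E'\big[kk^T\,1\{k\text{ and }k_t\text{ are linked at time }t\}\big].
$$
If the process stays alive, \eqref{claim} shows that for all $t$
\begin{equation}\label{loss}
I-\Sigma_t\le\sum_{i<J}Q_i+N\,P'(\mathcal G(k)\text{ fails})\,I .
\end{equation}
By Fubini's theorem and Markov's inequality, the last term has norm $o(1)$ with probability $1-O(N^{-4})$.

We now use \eqref{link} in both of its variables. Integration over $k$, together with \eqref{ass} and the Cauchy--Schwarz inequality, gives
$$
\|Q_t\|\le(N^{1-\delta}\pi_N)^{1/2}\le\kappa:=2N^{-14\beta}.
$$
Integration over $k_t$ gives $E_tQ_t\le\pi_NI$. Since $e^z\le1+2z$ on $[0,1]$, repeated use of the Golden--Thompson inequality $\tr e^{U+V}\le\tr e^Ue^V$ yields
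$$
E\,\tr\exp\Big(\kappa^{-1}\sum_{t<J}Q_t\Big)\le n\exp(2J\pi_N/\kappa).
$$
Thus $\|\sum_tQ_t\|\le2J\pi_N+5\kappa\log N=o(1)$ with probability at least $1-N^{-4}$.

On these events \eqref{loss} gives $\Sigma_t\ge(1-o(1))I$ for all $t$, and \eqref{inv} becomes
$$
(1+\omega)S\ge\Big(1-\frac1{\rho a}-o(1)\Big)I .
$$
As $\vartheta\to0$ we have $1+\omega\to1/(1-a)$. As $a\to\rho^{-1/2}$, the product $(1-a)(1-1/(\rho a))$ tends to $(1-\rho^{-1/2})^2$. This proves (i).

\medskip\noindent{\it Step 5: proof of (ii).} Take $\iota=1$, $m=\lceil1/\beta\rceil$, $\vartheta=0.1$ and $a=0.9\rho^{-1/2}$. Then $\alpha\rho=0.891$, and \eqref{par} holds for $\rho\ge\rho_0(\delta)$. By \eqref{link},
$$
P(\ell(v)>m)\le(J\pi_N)^{m+1}=O(N^{-8})
$$
for every fixed $v$. Since $k_t$ is independent of $A_t$, \eqref{claim} and Step 1 show that $\chi_t(k_t)=1$ for all $t<J$ with probability $1-O(N^{-4})$. In that case \eqref{inv} gives
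$$
(1-\omega)S\le\Big(1+\frac1{\rho a}+o(1)\Big)I.
$$
For large $\rho$ this implies $\lambda_{\max}(S)\le1+2.3\rho^{-1/2}+O(1/\rho)+o(1)$, and (ii) follows after enlarging $\rho_0$. \qed

\subsection{Proof of Lemma \ref{strip}}

Take $w$ as the pole. Both quadratic forms are invariant under rotations about $w$, so it suffices to consider $Y=Y_l^j$. We may assume $l\ge2$ and $j\ge0$. Put $d_j=1-j^2/(l+1)^2$, and note that $d_j\ge1/(l+1)$.

Write $Y_l^j=y(u)e^{ij\varphi}$, where $z=h\cdot w=\tanh u$. Legendre's equation reads
$$
y''+qy=0,\qquad q(u)=l(l+1)(1-z^2)-j^2 .
$$
Since $q(0)\ge l$, we have $q\ge q(0)/2$ for $|z|\le t$. The function $y'^2+qy^2$ has derivative $q'y^2$ and is therefore largest at $u=0$. Thus
$$
y^2\le2y(0)^2+2y'(0)^2/q(0)
$$
on the strip.

For even $j$ we have $y(0)^2=c_j^2$ and $y'(0)=0$. For odd $j$ we have $y(0)=0$, and the raising operator gives $y'(0)^2=(l-j)(l+j+1)c_{j+1}^2\le q(0)c_{j+1}^2$. In both cases \eqref{cj} shows that the left-hand side in the lemma is at most $Ct\,d_j^{-1/2}$.

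By \eqref{beam}, under the probability measure $(2l+1)|\langle Y_l^j,e_\gamma\rangle|^2d\sigma(\gamma)$ the variable $(1+\gamma\cdot w)/2$ has a beta distribution with parameters $l+j+1$ and $l-j+1$. The mean of $|\gamma\times w|^2$ is therefore
$$
\frac{4(l+j+1)(l-j+1)}{(2l+2)(2l+3)}\le d_j .
$$
By Jensen's inequality, the mean of $(|\gamma\times w|^2+(l+1)^{-1})^{-1/2}$ is at least $(2d_j)^{-1/2}$. This proves the lemma. \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
\item Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. {\it Ann. Probab.}, 21:1275--1294.
\item Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. {\it SIAM J. Comput.}, 41:1704--1721.
\item Bernstein, S. and Pesenson, I. Z. (2012). Crystallographic and geodesic Radon transforms on SO(3): motivation, generalization, discretization. arXiv:1210.2652.
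\item Bernstein, S. and Schaeben, H. (2005). A one-dimensional Radon transform on SO(3) and its application to texture goniometry. {\it Math. Methods Appl. Sci.}, 28:1269--1289.
\item Bunge, H.-J. (1993). {\it Texture Analysis in Materials Science: Mathematical Methods}. Cuvillier, G\"ottingen.
\item Chafa\"{\i}, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. {\it Probab. Theory Related Fields}, 170:847--889.
\item Chakraborty, S., Dette, H. and Kroll, M. (2024). Optimal designs for regression on Lie groups. arXiv:2410.00429.
\item Dette, H., Konstantinou, M., Schorning, K. and G\"osmann, J. (2019). Optimal designs for regression with spherical data. {\it Electron. J. Stat.}, 13:361--390. arXiv:1710.10526.
\item Freedman, D. A. (1975). On tail probabilities for martingales. {\it Ann. Probab.}, 3:100--118.
\item Kannan, R. and Lov\'asz, L. (1988). Covering minima and lattice-point-free convex bodies. {\it Ann. of Math.}, 128:577--602.
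\item Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). {\it Ann. Statist.}, 2:849--879.
\item Lieb, E. H. (1973). The classical limit of quantum spin systems. {\it Comm. Math. Phys.}, 31:327--340.
\item Mason, J. K. and Schuh, C. A. (2008). Hyperspherical harmonics for the representation of crystallographic texture. {\it Acta Mater.}, 56:6141--6155.
\item Rudelson, M. (1999). Random vectors in the isotropic position. {\it J. Funct. Anal.}, 164:60--72.
\item Sogge, C. D. (1986). Oscillatory integrals and spherical harmonics. {\it Duke Math. J.}, 53:43--65.
\item Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. {\it Ann. Probab.}, 41:3081--3111.
\item Szeg\H{o}, G. (1975). {\it Orthogonal Polynomials}, 4th edition. American Mathematical Society, Providence.
\item Widom, H. (1979). Eigenvalue distribution theorems for certain homogeneous spaces. {\it J. Funct. Anal.}, 32:139--147.
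\end{list}

\end{document}
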